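# Doubly Robust Policy Gradient from One Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Huang and Jiang (2020) says that differentiating the doubly robust (DR) estimator of a policy's value gives an explicit unbiased policy gradient, DR-PG. We prove it from one scalar identity, which takes one conditional expectation and one telescoping sum. The proof has no recursion, and it assumes neither the policy gradient theorem nor the unbiasedness of any importance sampling estimator. The same identity gives the exact covariance of DR-PG. The main theorem then yields the Cramér–Rao lower bound, for both tree and DAG environments, without a Fisher information matrix.

## 1. Introduction

A policy gradient (PG) estimator measures how the expected return responds to a small change of policy. An off-policy evaluation (OPE) estimator predicts the return of the changed policy, typically by importance sampling (IS). The derivative of an OPE estimator is therefore a PG estimator. Huang and Jiang (2020) applied this principle to DR. They found the resulting estimator and proved it unbiased, computed its covariance, and compared that covariance with a lower bound.

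Each of these results has its own proof, and the last two take several pages. Yet the final covariance formula has just one term for each state, action and reward in the trajectory. *Is there a single identity behind all three results?*

**Summary of the Paper.** There is, and it is easiest to see before differentiating. For every target policy $\pi'$, the DR estimate satisfies

$$
\widehat J(\pi')=V^{\pi'}(s_0)+\sum_{t=0}^T\gamma^t\Big(X_t-\mathbb E[X_t\mid s_0,a_0,\dots,s_t]\Big)
$$

for explicit scalars $X_t$. The conditional expectations are taken under the data distribution, which does not move with $\pi'$. Hence the identity keeps its form under differentiation.

Sections 4 and 5.1 contain the whole proof of the main theorem. Sections 5.2 and 5.3 deduce the other two results. The theorems are those of Huang and Jiang, and our contribution is the proofs. The existing proofs of the main theorem are already elementary, so the saving in length is largest for the other two results. Table 1 lists what each argument needs.

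## 2. Related Work

The link between IS and PG goes back to Tang and Abbeel (2010). Huang and Jiang prove their main theorem by differentiating the DR recursion of Jiang and Li (2016), unrolling it, and splitting the result into three parts. The shortest alternative that we know replaces the splitting by an exchange of derivative and expectation (their Appendix B; also Tang et al., 2021). It takes the unbiasedness of DR as an input and still obtains the formula from the recursion. We borrow that exchange, and we start from the non-recursive form of DR due to Thomas and Brunskill (2016).

Writing a return as a value plus martingale differences is a classical device. On-policy versions appear in the advantage sums of Zinkevich et al. (2006) and the return decomposition of Pan and Schölkopf (2024). Our identity is an importance-weighted version, and it is the pathwise counterpart of Jiang and Li's variance recursion. Recently, Pan et al. (2026) related the on-policy decomposition to the covariance of a single time step's contribution to the estimator of Cheng et al. (2019).

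For the lower bound, the closest work is Kallus and Uehara (2020), who use semiparametric theory to find the efficient influence functions for PG (see also Ni et al., 2022). Our Eq. (5) has the form of their non-Markov influence function. The sum $\sum_j h_j$ in Section 5.3 is their Markov one, taken on-policy and centered. In place of that theory we use unbiased estimators of zero, an idea of Lehmann and Scheffé (1950). An earlier optimality result among unbiased estimators, for on-policy evaluation, is due to Zinkevich et al. (2006).

**Table 1.** Ingredients of the proofs. Theorem numbers refer to Huang and Jiang (2020).

| Result | Earlier proofs | This paper |
|---|---|---|
| Formula for DR-PG (Thm. 3) | Differentiate a recursion, then unroll it together with the value recursion | Product rule |
| Unbiasedness (Thm. 3) | The PG theorem and two separate cancellations, or the unbiasedness theorem for DR | Derivative of Eq. (3) |
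| Covariance (Thm. 6) | Three auxiliary sequences and a covariance recursion, or four lemmas and an induction | Derivative of Eq. (3) |
| Lower bound (Thms. 7, 17) | Constrained Fisher matrix and Jacobian of the estimand, or semiparametric efficiency theory | The main theorem, applied in a nearby MDP |

## 3. Preliminaries

### 3.1. Markov Decision Processes (MDPs)

An MDP $M$ has finite state and action spaces, a horizon $T$ and a discount factor $\gamma\in[0,1]$. Under a policy $\pi$, the *draws*

$$s_0,\ a_0,\ r_0,\ s_1,\ \dots,\ s_T,\ a_T,\ r_T$$

are made in this order. Given everything earlier, their laws are $s_0\sim\mu$, $a_t\sim\pi(\cdot|s_t)$, $r_t\sim R(s_t,a_t)$ and $s_{t+1}\sim P(s_t,a_t)$. A fixed start state is the case where $\mu$ is a point mass. Rewards have finite means, and in Sections 5.2 and 5.3 they have finite variances.

As in Huang and Jiang, each state belongs to a single time step, so $M$ is a *DAG MDP*. It is a *tree MDP* if $s_t$ also determines all earlier states and actions.

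Let $J(\pi)$ be the expectation of $\sum_t\gamma^tr_t$ under $\pi$. The value functions satisfy

$$
Q^\pi(s,a)=\mathbb E[r_t+\gamma V^\pi(s_{t+1})\mid s_t=s,a_t=a],\qquad
V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a),
$$

and $J(\pi)=\mathbb E[V^\pi(s_0)]$. All value functions, exact or approximate, are zero at time $T+1$.

### 3.2. Off-Policy Evaluation

The data is one trajectory from a policy $\pi$. For a target policy $\pi'$, put

$$\rho_{[0:t]}=\prod_{k=0}^t\frac{\pi'(a_k|s_k)}{\pi(a_k|s_k)},\qquad \rho_{[0:-1]}=1.$$

Let $\widetilde Q^{\pi'}$ be an arbitrary function of $(s,a)$, and set $\widetilde V^{\pi'}(s)=\sum_a\pi'(a|s)\widetilde Q^{\pi'}(s,a)$. A subscript $t$ on a value function means evaluation at $s_t$ or $(s_t,a_t)$. The DR estimator is

$$
\begin{aligned}
\widehat J(\pi')&=\widetilde V_0^{\pi'}+\sum_{t=0}^T\gamma^t\rho_{[0:t]}\big(r_t+\gamma\widetilde V^{\pi'}_{t+1}-\widetilde Q^{\pi'}_t\big)\\
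&=\sum_{t=0}^T\gamma^t\Big(\rho_{[0:t]}\big(r_t-\widetilde Q_t^{\pi'}\big)+\rho_{[0:t-1]}\widetilde V_t^{\pi'}\Big),
\end{aligned}
\tag{1}
$$

where the second line shifts the index of $\widetilde V$.

### 3.3. Policy Gradient

From now on $\pi=\pi_\theta$ is fixed and $\pi'=\pi_{\theta'}$, with $\theta'$ in a neighborhood of $\theta\in\mathbb R^d$. Both $\pi'$ and $\widetilde Q^{\pi'}$ are differentiable in $\theta'$. The symbol $\nabla$ denotes the gradient in $\theta'$ at $\theta'=\theta$, that is, the limit of coordinatewise finite differences. We drop policy superscripts at that point. The quantity to estimate is $\nabla J$.

We may assume that $\pi'$ uses only actions that $\pi$ uses. Indeed, a probability that vanishes at $\theta$ is minimized there, so its gradient vanishes too. Deleting such actions and renormalizing therefore preserves the policy and its gradient at $\theta$, and hence every quantity in our theorems.

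### 3.4. Further Notations

All expectations are under $\pi$. We write $\mathbb E_t$, $\mathbb V_t$ and $\mathrm{Cov}_t$ for the mean, variance and covariance given $s_0,a_0,\dots,s_{t-1},a_{t-1}$. The notation $\mathbb E_t[\,\cdot\,|s_t]$ adds $s_t$ to the conditioning.

There are finitely many state-action paths, and rewards enter our expressions affinely. So each expression is a finite linear combination of fixed integrable random variables, with coefficients differentiable in $\theta'$. Thus $\nabla$ commutes with all these expectations.

With $\pi_\theta^t=\pi_\theta(a_t|s_t)$, the product rule gives, at $\theta'=\theta$,

$$
\rho_{[0:t]}=1,\qquad \nabla\rho_{[0:t]}=G_t:=\sum_{k=0}^t\nabla\log\pi_\theta^k\qquad(G_{-1}=0).
\tag{2}
$$

## 4. Warm-up: The Error of DR Before Differentiation

**Proposition 1.** *Let $X_t=\rho_{[0:t]}\big(r_t+\gamma V_{t+1}^{\pi'}-\widetilde Q_t^{\pi'}\big)$. Then*

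$$
\widehat J(\pi')=V_0^{\pi'}+\sum_{t=0}^T\gamma^t\big(X_t-\mathbb E_t[X_t|s_t]\big).
\tag{3}
$$

*Proof.* Averaging over $r_t$ and $s_{t+1}$ turns $r_t+\gamma V^{\pi'}_{t+1}$ into $Q_t^{\pi'}$. In the average over $a_t$, the last importance ratio turns $\pi$ into $\pi'$. So $\mathbb E_t[X_t|s_t]=\rho_{[0:t-1]}(V_t^{\pi'}-\widetilde V_t^{\pi'})$. The $t$-th summand of (3) therefore equals the $t$-th summand in the second line of (1), plus

$$\gamma^{t+1}\rho_{[0:t]}V_{t+1}^{\pi'}-\gamma^t\rho_{[0:t-1]}V_t^{\pi'}.$$

These extra terms telescope to $-V_0^{\pi'}$. ∎

## 5. DR-PG from the Error Identity

We now differentiate. Eq. (1) gives the formula for the estimator, and Eq. (3) gives its statistical properties.

### 5.1. Derivation and Unbiasedness

**Theorem 2** (Main theorem; Huang and Jiang, 2020, Theorem 3). *The gradient $\nabla\widehat J$ of the DR estimator equals*

$$
\begin{aligned}
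\widehat g:=\sum_{t=0}^T\Big\{&\nabla\log\pi_\theta^t\Big[\sum_{k=t}^T\gamma^kr_k+\sum_{k=t+1}^T\gamma^k\big(\widetilde V_k-\widetilde Q_k\big)\Big]\\
&+\gamma^t\big(\nabla\widetilde V_t-\nabla\widetilde Q_t-\widetilde Q_t\nabla\log\pi_\theta^t\big)\Big\},
\end{aligned}
\tag{4}
$$

*and $\mathbb E[\widehat g]=\nabla J$.*

**Remark 3.** Any two tables $q(s,a)\in\mathbb R$ and $u(s,a)\in\mathbb R^d$ can serve as $\widetilde Q$ and $\nabla\widetilde Q$: take $\widetilde Q^{\pi'}=q+u^\top(\theta'-\theta)$. Then $\nabla\widetilde V=\sum_a(q\,\nabla\pi_\theta+\pi_\theta\,u)$. Once the policy and these tables are fixed, $\widehat g$ is a function of the trajectory that makes no reference to $\mu$, $P$ or $R$.

*Proof of Theorem 2.* By (2), the gradient of (1) is

$$
\nabla\widehat J=\sum_{k=0}^T\gamma^k\Big(G_k(r_k-\widetilde Q_k)+G_{k-1}\widetilde V_k+\nabla\widetilde V_k-\nabla\widetilde Q_k\Big).
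\tag{5}
$$

The score $\nabla\log\pi_\theta^t$ occurs in $G_k$ for $k\ge t$ and in $G_{k-1}$ for $k>t$. Its coefficient is thus $\sum_{k\ge t}\gamma^k(r_k-\widetilde Q_k)+\sum_{k>t}\gamma^k\widetilde V_k$, exactly as in (4).

The gradient of (3) is

$$
\widehat g=\nabla V_0+\sum_{t=0}^T\gamma^t\big(\nabla X_t-\mathbb E_t[\nabla X_t|s_t]\big).
\tag{6}
$$

Each summand has mean zero, and $\mathbb E[\nabla V_0]=\nabla J$. ∎

**Special cases.** Taking $u\equiv0$ gives the estimator of Cheng et al. (2019). Taking also $q(s,a)=b(s)$ gives PG with a baseline. Taking both tables to be zero gives the policy gradient theorem, which here is a consequence of the proof.

### 5.2. Variance Analysis

**Theorem 4** (Huang and Jiang, 2020, Theorem 6). *Let*

$$Z_t=\nabla V_t+G_{t-1}V_t,\qquad C_t=\nabla Q_t-\nabla\widetilde Q_t+G_t(Q_t-\widetilde Q_t).$$

*Then*

$$
\mathrm{Cov}[\widehat g]=\mathbb E\Big[\sum_{t=0}^T\gamma^{2t}\Big(\mathrm{Cov}_t[Z_t]+\mathrm{Cov}_t[C_t|s_t]+\mathbb V_{t+1}[r_t]\,G_tG_t^\top\Big)\Big].
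\tag{7}
$$

Call a square-integrable random vector an *innovation* at a draw if it is determined by the trajectory up to and including that draw, and has mean zero given all earlier draws. Innovations at different draws are uncorrelated, as one sees by conditioning on everything before the later draw.

*Proof.* The vectors

$$
\xi_t^s=Z_t-\mathbb E_t[Z_t],\qquad
\xi_t^a=C_t-\mathbb E_t[C_t|s_t],\qquad
\xi_t^r=G_t\big(r_t-\mathbb E_{t+1}[r_t]\big)
$$

are innovations at $s_t$, $a_t$ and $r_t$ respectively, because past rewards do not affect the law of any draw. Since $Q_t^{\pi'}=\mathbb E_{t+1}[r_t+\gamma V_{t+1}^{\pi'}]$,

$$
X_t=\rho_{[0:t]}\Big(\big(Q_t^{\pi'}-\widetilde Q_t^{\pi'}\big)+\big(r_t-\mathbb E_{t+1}[r_t]\big)+\gamma\big(V_{t+1}^{\pi'}-\mathbb E_{t+1}[V_{t+1}^{\pi'}]\big)\Big).
$$

By (2), $\nabla X_t=C_t+\xi_t^r+\gamma\xi_{t+1}^s$. Substitute this into (6), and use $\xi_0^s=\nabla V_0-\nabla J$ and $\xi_{T+1}^s=0$:

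$$
\widehat g-\nabla J=\sum_{t=0}^T\gamma^t\big(\xi_t^s+\xi_t^a+\xi_t^r\big).
\tag{8}
$$

The terms are innovations at distinct draws, so their covariances add. This is (7). ∎

### 5.3. Cramér–Rao Lower Bound

Put $\overline G_t=\mathbb E[G_t\mid s_t,a_t]$ and $\overline G_{-1}=0$. A *reweighting* of $M$ is an MDP obtained by multiplying its initial, transition and reward distributions by bounded positive densities. In particular, $M$ is a reweighting of itself. Reweighting preserves supports, so a tree remains a tree.

**Theorem 5** (Huang and Jiang, 2020, Theorems 7 and 17, in matrix form). *Let $U$ be a function of the trajectory that is square-integrable in $M$ and unbiased for the policy gradient in every reweighting of $M$. Then, in the positive semidefinite order,*

$$
\mathrm{Cov}[U]\succeq B:=\mathbb E\Big[\sum_{t=0}^T\gamma^{2t}\Big(\mathrm{Cov}_t\big[\nabla V_t+\overline G_{t-1}V_t\big]+\mathbb V_{t+1}[r_t]\,\overline G_t\overline G_t^\top\Big)\Big].
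$$

*In a tree MDP, DR-PG with $\widetilde Q=Q$ and $\nabla\widetilde Q=\nabla Q$ has covariance $B$.*

*Proof.* Build $\widehat g$ from the exact tables $Q$ and $\nabla Q$ of $M$, and keep these tables fixed. Theorem 2 allows arbitrary tables, so $\widehat g$ remains unbiased in every reweighting. Hence $D=U-\widehat g$ has mean zero in all of them.

List the environment's draws $s_0,r_0,s_1,\dots,r_T$ as $y_1,y_2,\dots$. Let $x_j$ be the state-action pair from which $y_j$ is drawn, with $x_1$ constant. Take a bounded scalar function $h=h(x_j,y_j)$ with $\mathbb E[h|x_j]=0$. For small $\varepsilon\neq0$, multiplying the conditional law of $y_j$ by $1+\varepsilon h$ gives a reweighting. Each state belongs to one time step, so the law of the trajectory is multiplied by exactly $1+\varepsilon h$. Thus $\mathbb E[D(1+\varepsilon h)]=0=\mathbb E[D]$, and

$$
\mathbb E[Dh]=0. \tag{9}
$$

Truncating and recentering extends (9) to every square-integrable $h(x_j,y_j)$ with $\mathbb E[h|x_j]=0$.

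With exact tables, $\xi_t^a=0$ in $M$. So (8) reads $\widehat g-\nabla J=\sum_je_j$, where $e_j$ is the term $\gamma^t\xi_t^s$ or $\gamma^t\xi_t^r$ belonging to $y_j$. Let $h_j=\mathbb E[e_j|x_j,y_j]$. Given $x_j$, the draw $y_j$ is independent of the earlier draws, so $h_j$ is $e_j$ with $G$ replaced by $\overline G$. In particular, $h_j$ is an innovation at $y_j$, and $\mathrm{Cov}[\sum_jh_j]=B$. Now write

$$
U-\nabla J=\sum_jh_j+\Big(D+\sum_j(e_j-h_j)\Big).
$$

Each $h_k$ is uncorrelated with every term in the parentheses:

- with $D$, by (9) applied to each coordinate of $h_k$;
- with $e_k-h_k$, by the definition of conditional expectation;
- with $e_j-h_j$ for $j\ne k$, because these are innovations at other draws.

Therefore $\mathrm{Cov}[U]\succeq B$. In a tree, $\overline G_t=G_t$, so $e_j=h_j$ and $\mathrm{Cov}[\widehat g]=B$. ∎

**Discussions.** The weighted sums over partial trajectories in Huang and Jiang's Theorem 17 are the coordinates of $\overline G_t$, so their bound is the diagonal entry $B_{ii}$. The proof applies unchanged to an estimator of that coordinate alone. It also covers locally unbiased estimators. If $U$ is unbiased in $M$, its bias in the perturbed MDP is exactly $\varepsilon\,\mathbb E[Dh]$, so (9) only needs this bias to be $o(\varepsilon)$.

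A Cramér–Rao argument normally requires the derivative of the estimand with respect to the model. We never compute it. Both $U$ and $\widehat g$ are unbiased in the perturbed MDP, so the estimand cancels from their difference.

## 6. Conclusion

The DR estimate is the true value plus a sum of conditionally centered terms, and differentiation preserves the centering. This fact gives the unbiasedness and the covariance of DR-PG. Because the unbiasedness holds for arbitrary side information, it survives a change of environment, and the lower bound follows.
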